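# Cumulative dual scores for competitive basis selection in Markov decision processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programming (ALP) fits a value function to a given basis, which is often grown greedily from dual solutions. *How many basis functions does this take, compared with the best choice in hindsight?* We show that standard procedures can be exponentially wasteful. We then give a procedure, based on *cumulative* dual scores, with a guarantee for every finite discounted Markov decision process. It calls two searches over states, one for violated constraints and one for large Bellman residuals.

Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. In a dictionary with overlap $L$ and stability constant $\kappa$, the procedure needs $O(\kappa LH^2k)$ functions to come within a factor $16H$ of the least Bellman error attainable with any $k$ of them, up to a tolerance that does not affect the count. In a fixed hierarchy of cells, $O(H^2k)$ splits suffice. A randomized variant handles XOR functions on $n$ variables with bases of size $\tilde O(nH^4k)$. The searches are NP-hard in general, but the whole procedure takes polynomial time on chains whose variables change one at a time, if the number of actions is fixed. For unmodified ALP, the same selection rule has an $L_1$ error bound whose constant is optimal within a factor $2/(1+\gamma)$ among polynomial-time methods, unless P = NP.

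## 1 Introduction

A Markov decision process (MDP) described by $n$ binary variables has $2^n$ states, so its value function must usually be approximated. A weighted sum of basis functions is a convenient choice, because a single linear program can then supply the weights (Schweitzer & Seidmann 1985; de Farias & Van Roy 2003). In factored MDPs of small induced width, this program can be solved without enumerating states (Guestrin et al. 2003). The choice of basis is left to the user.

Patrascu et al. (2002) proposed to automate that choice. They repeatedly add the candidate that most violates the dual program (the *dual score*), or the one that most improves the objective (the *full LP score*). They also gave a branch and bound search for the Bellman error. In their experiments, larger bases lowered the $L_1$ error but sometimes raised the Bellman error. They closed by asking how many basis functions ALP needs in order to compete with approximate policy iteration (API) in Bellman error.

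Related heuristics refine splines, grids and trees (Trick & Zin 1997; Munos & Moore 2002; Poupart et al. 2002), and basis learning remains an active subject (Fathi & Lee 2026). The available guarantees are of several kinds. Klabjan and Adelman (2007) prove convergence in the limit for deterministic problems. Petrik et al. (2010) compete with weights of bounded $\ell_1$ norm through a program over the whole dictionary. Pakiman et al. (2020) draw random basis functions, whose number grows polynomially with the inverse accuracy. Golowich, Moitra, and Rohatgi (2023) exploit sparsity in online learning, assuming that the transitions and rewards are themselves sparse linear functions. We know of no bound, for general MDPs, on the number of greedily selected functions in terms of the size of the best basis.

Bounds of this form are the standard of optimality for adaptive solvers of elliptic equations (Cohen, Dahmen, & DeVore 2001). This paper proves them for the Bellman equation, up to powers of the horizon and a locality constant of the candidate family. Nothing is assumed about the dynamics, the value iterates, or the values of suboptimal policies.

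Two changes to greedy ALP are involved. States with large Bellman residuals supply upper bounds, which prevent over-fitting. Dual scores are accumulated across rounds, so that a function that is always somewhat useful cannot be passed over forever. Section 3 gives the main result (Theorem 2), its XOR variant, and a polynomial-time case. Section 4 treats the original $L_1$ objective. In each section we also show that the standard procedure can fail exponentially.

## 2 Background

We consider a finite MDP with $\ell$ actions, rewards $R(s,a)\in[0,1]$, and discount $0\le\gamma<1$. Put $H=1/(1-\gamma)$. When variables are mentioned, the states are $s\in\{0,1\}^n$. Define

$$(B^av)(s)=R(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s'),\qquad Bv=\max_aB^av .$$

The optimal value function $V^*$ is the fixed point of $B$. We write $\|\cdot\|$ for the max norm and $\langle\mu,v\rangle$ for $\sum_s\mu(s)v(s)$. The *XOR function* on a set $I$ of variables is $\prod_{i\in I}(-1)^{s_i}$.

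### 2.1 Approximation error

The *Bellman error* of $v$ is $e(v)=\|v-Bv\|$. Call $v$ *feasible* if $v\ge Bv$. If $v$ is feasible and $\pi$ is its greedy policy, monotonicity of the Bellman operators gives

$$v-He(v)\le V^\pi\le V^*\le Bv\le v. \tag{1}$$

Any function $u$ can be made feasible by adding the constant $He(u)$, since $B(u+c)=Bu+\gamma c$. Contraction gives $\|u-V^*\|\le He(u)$ and $e(u)\le(1+\gamma)\|u-V^*\|$. Hence, as in de Farias and Van Roy (2003),

$$\|u+He(u)-V^*\|\le 2H\min\{e(u),\|u-V^*\|\}. \tag{2}$$

### 2.2 Approximate linear programming

Let $F$ be a linear space of functions containing the constants, and let $\alpha$ be a distribution on states.

**ALP:** Minimize $\langle\alpha,v\rangle$ over feasible $v\in F$.

By (1), this minimizes the $L_1$ error $\mathrm{err}(v)=\langle\alpha,v-V^*\rangle$ among feasible members of $F$.

A distribution $\lambda$ on state-action pairs defines two distributions on states:

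$$\mu(s)=\sum_a\lambda(s,a),\qquad \nu(s')=(1-\gamma)\alpha(s')+\gamma\sum_{s,a}\lambda(s,a)P(s'|s,a).$$

Averaging the constraints under $\lambda$ shows that every feasible $u$, in $F$ or not, satisfies

$$\langle\mu-\nu,u\rangle\ge\langle\lambda,R\rangle-\langle\alpha,u\rangle/H. \tag{3}$$

Call $(\mu,\nu)$ *balanced on $F$* if $\langle\mu-\nu,v\rangle=0$ for all $v\in F$. The dual of ALP maximizes $H\langle\lambda,R\rangle$ subject to balance. Up to normalization and sign, the dual score of a function $b$ is $|\langle\mu-\nu,b\rangle|$.

### 2.3 Families of candidates

A *selection scheme* has a finite set of candidates and a family of admissible subsets, including the empty set. Each admissible $S$ determines a linear space $F_S$ that contains the constants and grows with $S$. Given a pair balanced on $F_S$, the scheme assigns a score $\rho_j\ge0$ to each $j\notin S$. Adding a candidate of positive score must preserve admissibility.

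The scheme has *locality* $\Lambda$ if the scores always satisfy

$$\sum_{j\notin S}\rho_j\le2\Lambda,\qquad \langle\mu-\nu,u\rangle\le\|u-v\|\sum_{j\in S^\circ\setminus S}\rho_j \tag{4}$$

for all admissible $S^\circ$, all $u\in F_{S^\circ}$ and all $v\in F_S$. Our benchmark is

$$E_k=\min_{S\text{ admissible},\ |S|\le k}\ \ \min_{u\in F_S}\ \min\{e(u),\|u-V^*\|\}.$$

No method, including API, has Bellman error below $E_k$ on an admissible set of $k$ candidates. There are two main examples.

**Dictionaries.** The candidates are functions $b_1,\dots,b_D$. Every subset $S$ is admissible, and $F_S$ is spanned by its members and the constants. The *overlap* is $L=\max_s\sum_j|b_j(s)|$. The dictionary is *$\kappa$-stable* if, for all weights and all $j\ge1$,

$$|w_j|\le\kappa\Big\|w_0+\sum_iw_ib_i\Big\|.$$

The scores $\rho_j=\kappa|\langle\mu-\nu,b_j\rangle|$ give locality $\kappa L$. The first part of (4) is immediate. For the second, only the terms of $u$ outside $S$ contribute, and their weights are also weights of $u-v$.

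A dictionary of orthogonal, mean-zero functions with values in $\{0,\pm1\}$ is 1-stable, because the weights of $v$ are $w_j=\sum_sv(s)b_j(s)/\sum_s|b_j(s)|$. For instance, the tensor Haar basis on $q$ numerical variables of $h$ bits each has $2^{qh}$ members but locality at most $(h+1)^q$.

**Hierarchies.** Fix a rooted tree of cells, in which the root is the state space and the children of a cell partition it. Each cell $Q$ carries a linear space $U_Q$ of functions on $Q$ that contains the constants. Restriction to a child $Q'$ must map $U_Q$ into $U_{Q'}$. Polynomials of a given degree qualify, as does the span of any fixed factored basis.

The candidates are the cells that have children, and $S$ is admissible if it is closed under taking parents. Splitting the cells of $S$ yields a partition. The space $F_S$ consists of the functions that belong to $U_Q$ on each part $Q$. A candidate that is currently a part has score $2\mu(Q)$, and other candidates have score zero.

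This scheme has locality 1, whatever its depth. The scores sum to at most 2. A part $Q\notin S^\circ$ lies inside a part of the partition given by $S^\circ$, so $1_Qu\in F_S$ contributes nothing to $\langle\mu-\nu,u\rangle$. Since balance gives $\mu(Q)=\nu(Q)$, a part $Q\in S^\circ$ contributes

$$\langle\mu-\nu,1_Q(u-v)\rangle\le2\mu(Q)\|u-v\|.$$

## 3 Competing in Bellman error

### 3.1 Enlarging the basis is not enough

The *sequential* strategy of Patrascu et al. exhausts the domains of each size before moving to the next. On completing level $d$, it holds all XOR functions on at most $d$ variables. We show that over-fitting can persist at every completed level until the basis has $2^{\Omega(n)}$ members.

**Theorem 1** For every $\gamma$ and every $n$ divisible by 512, there is a factored MDP with two actions in which API, given the constant and one XOR function, attains Bellman error at most $1/(4n)$. At every level $d\le n/512$, every optimal ALP solution for uniform $\alpha$ exceeds this error by a factor $\Omega(n^{1/5})$. At $d=n/512$ the factor is $2^{\Omega(n)}$.

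*Proof.* Let $y=\sum_i(-1)^{s_i}$. Both actions leave the state unchanged, and their rewards are $(s_1\oplus s_2)/2+(n\pm y)/(2n^2)$. Write

$$(1-\gamma)v=\frac{s_1\oplus s_2}{2}+\frac{n+p}{2n^2},\qquad\text{so that}\qquad v-Bv=\frac{p-|y|}{2n^2}.$$

The greedy policy does not depend on $v$, so the max-norm fitting step of API minimizes Bellman error exactly. The choice $p=n/2$ has error $1/(4n)$.

For $d\le1$, the correlation of $v-Bv$ with $(-1)^{s_1+s_2}$ is at least $1/4-1/n$, which proves the claim.

For $d\ge2$, ALP minimizes $\mathbb E p$ over polynomials $p\ge|y|$ of degree at most $d$. Average an optimal $p$ over permutations of the variables and complementation of all bits. This preserves optimality and does not increase the Bellman error. The result is $q(z)$, where $z=y^2$ and $\deg q\le r=\lfloor d/2\rfloor$.

Thus $q$ minimizes $\mathbb Eq(z)$ subject to $q(z)\ge\sqrt z$ on $G=\{0,2^2,4^2,\dots,n^2\}$. The optimal face is bounded, so it suffices to bound $q(z)-\sqrt z$ from below at $z=n^2/4$ for each optimal vertex.

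A vertex interpolates $\sqrt z$ at nodes $z_0<\dots<z_r$ in $G$. Interpolating under the integral in $\sqrt z=\frac1\pi\int_0^\infty(1-\frac t{z+t})\,t^{-1/2}dt$ gives

$$q(z)-\sqrt z=\frac1\pi\int_0^\infty\frac{\sqrt t}{z+t}\prod_{i=0}^r\frac{z_i-z}{z_i+t}\,dt. \tag{5}$$

Feasibility therefore requires $W(z)=\prod_i(z_i-z)\ge0$ on $G$. Every other point of $G$ has an even number of nodes below it. So the nodes form pairs that are adjacent in $G$, except possibly for a last node at $n^2$. The number $h$ of paired nodes is at least $\max\{2,r\}$.

We next locate a pair $z_i<z_{i+1}$. The polynomial $\psi=W/((z_i-z)(z_{i+1}-z))$ has degree $r-1$, is nonnegative on $G$, and vanishes at the other nodes. An optimal dual solution matches the moments of $z$ up to degree $r$. By (5) and complementary slackness, it is supported on the nodes. Hence $z_i\le\mathbb E[z\psi]/\mathbb E\psi$.

A function of degree $j$ on the cube satisfies $(\mathbb E\psi^2)^{1/2}\le e^j\,\mathbb E|\psi|$ (O'Donnell 2014, Theorem 9.22). Also $\mathbb Ee^{y^2/(4n)}\le\sqrt2$, since the even moments of $y/\sqrt n$ are at most those of a standard Gaussian. The Jensen and Cauchy–Schwarz inequalities now give

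$$e^{z_i/(8n)}\le\frac{\mathbb E[\psi e^{z/(8n)}]}{\mathbb E\psi}\le2^{1/4}e^{d-2}.$$

So $z_i\le8n(d-1)$, and $z_{i+1}=(\sqrt{z_i}+2)^2\le Z:=16nd$.

Put $X=n/(256d)\ge2$ and $z=n^2/4$. The integrand in (5) is positive. For $t\le Z$, each paired factor has magnitude at least $X$, the unpaired factor is at least $2/3$, and $z+t\le3n^2/8$. Using $Z=n^2/(16X)$ and $h-3/2\ge d/10$, we obtain

$$q(z)-\sqrt z\ge\frac{32}{27\pi}\frac{Z^{3/2}}{n^2}X^h\ge\frac n{170}X^{d/10}.$$

The Bellman error therefore exceeds $1/(4n)$ by a factor of at least $X^{d/10}/85$. The logarithm of this bound is concave in $d$. Its values at $d=2$ and $d=n/512$ give the theorem. ∎

### 3.2 Capping the value function

From now on we use two searches over states.

**Constraint search:** Given $v$, return $(s,a)$ with $v(s)<(B^av)(s)$, or report that $v$ is feasible.

**Residual search:** Given feasible $v$ and $\tau>0$, return $s$ with $v(s)-(Bv)(s)>3\tau/2$, or correctly report that $e(v)\le2\tau$.

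These are the tasks that Patrascu et al. solve by cost networks and by branch and bound. Both are NP-hard in general.

The condition $v\le Bv+2\tau$ is not convex. However, by (1), a state at which a feasible $v$ violates it supplies a numerical upper bound on $V^*$, and that bound gives a linear constraint.

We use the ellipsoid method in the following form (Grötschel, Lovász, & Schrijver 1988, Theorem 6.4.1, applied to the polyhedron defined by the answers). If each of its queries in $\mathbb R^q$ is answered by a violated inequality of bit length at most $\varphi$, it stops in time polynomial in $q$ and $\varphi$, and the inequalities received have no common solution.

**Test$(F,\tau)$:** Here $\tau\le1/4$ is a power of two. Run the ellipsoid method on the weights of $v\in F$, answering each query as follows.

1. If the constraint search finds a violated constraint, answer with it.
2. Otherwise call the residual search. If it reports $e(v)\le2\tau$, *succeed* and return $v$.
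3. Otherwise it returns a state $s$. Round $(Bv)(s)$ up to a multiple of $\tau/2$, and let $c$ be the smaller of this number and $H$. Answer with the *cap* $v(s)\le c+\tau$.

The test *fails* if the ellipsoid method stops without success.

**Lemma 1** A failed test yields a pair $(\mu,\nu)$, balanced on $F$, such that every feasible $u$ satisfies

$$\langle\mu-\nu,u\rangle>\frac{\tau-\|u-V^*\|}{H}.$$

The number of searches in a test is polynomial in $\dim F$, $\log(1/\tau)$, and the bit length of the data. The data are $\gamma$, the rewards, the basis values and their one-step expectations, all assumed rational.

*Proof.* Each cap is violated by the query that produced it, since $c<(Bv)(s)+\tau/2$. By (1) and $V^*\le H$, it satisfies $c\ge V^*(s)\ge0$. The rounding bounds its bit length, which gives the count of searches.

On failure, Farkas' lemma gives nonnegative multipliers $\lambda$ on the constraints and $\alpha'$ on the caps such that

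$$\sum_{s,a}\lambda(s,a)\Big(v(s)-\gamma\sum_{s'}P(s'|s,a)v(s')\Big)=\sum_{s,c}\alpha'(s,c)v(s)\quad\text{for all }v\in F,$$

and $\langle\lambda,R\rangle>\sum_{s,c}\alpha'(s,c)(c+\tau)$.

Taking $v=1$ shows that $\alpha'$ has $1-\gamma$ times the mass of $\lambda$. The multipliers are not all zero, so we may scale $\lambda$ to be a distribution. Then $\alpha(s)=H\sum_c\alpha'(s,c)$ is also a distribution. The pair defined by $\lambda$ and this $\alpha$ is balanced on $F$, and $\langle\lambda,R\rangle>(\langle\alpha,V^*\rangle+\tau)/H$. Substitution in (3) finishes the proof. ∎

### 3.3 Accumulating scores

Our selection rule adapts the pricing method of Bar-Yehuda and Even (1981) for covering problems.

**Cumulative rule:** Each candidate has an account $c_j$, initially zero. Given scores that are not all zero, let $x=\min_{j:\rho_j>0}(1-c_j)/\rho_j$. Add $x\rho_j$ to the account of every $j\notin S$. Then add to $S$ a candidate that attained the minimum.

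**Lemma 2** Let $y_j\ge0$ be fixed numbers. Suppose that in each of the first $m$ rounds, $\sum_{j\notin S}\rho_j\le A$ and $\sum_{j\notin S}y_j\rho_j\ge g>0$. Then $m\le A\sum_jy_j/g$.

*Proof.* Let $\bar x$ be the sum of the steps $x$. Every selected candidate has account 1, so $m\le\sum_jc_j\le A\bar x$. No account exceeds 1, so $g\bar x\le\sum_jy_jc_j\le\sum_jy_j$. ∎

**Capped greedy selection:** The inputs are a budget $m$ and a tolerance $0<\eta<1$. Start with $S=\emptyset$, $v\equiv H$ and $\tau=1/4$. While $|S|<m$ and $4\tau>\eta$, run Test$(F_S,\tau)$.

- On success, replace $v$ by the function returned and halve $\tau$.
- On failure, score the candidates using Lemma 1 and apply the cumulative rule. Stop if all scores vanish.

Return $v$.

**Theorem 2** For every MDP and every selection scheme of locality $\Lambda$, capped greedy selection makes at most $m+\lceil\log_2(1/\eta)\rceil$ tests. It returns a feasible $v$ such that

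$$e(v)\le\max\{\eta,\ 16HE_k\}\qquad\text{for every }k<\frac m{16\Lambda H^2}.$$

For the same $k$, the greedy policy of $v$ loses at most $\max\{H\eta,16H^2E_k\}$ from every state.

*Proof.* Throughout the run, $v$ is a feasible member of $F_S$ with $e(v)\le4\tau$.

Fix $k$. By (2), there are an admissible $S^\circ$ of size at most $k$ and a feasible $u\in F_{S^\circ}$ with $\beta:=\|u-V^*\|\le2HE_k$. Suppose that the run ends with $4\tau>\max\{\eta,8\beta\}$. Since $\tau$ never increases, $\tau>2\beta$ at all times.

By (1), $v-V^*$ takes values in $[0,4H\tau]$, while $u-V^*$ takes values in $[0,\beta]$. Together with Lemma 1, this shows that at every failed test

$$\|u-v\|\le4H\tau\qquad\text{and}\qquad\langle\mu-\nu,u\rangle>\frac{\tau}{2H}. \tag{6}$$

Insert these bounds in (4). The scale $\tau$ cancels, leaving

$$\sum_{j\in S^\circ\setminus S}\rho_j>\frac1{8H^2}.$$

In particular the scores never all vanish, so the run ended by selecting $m$ candidates. Apply Lemma 2 with $y$ the indicator of $S^\circ$, $A=2\Lambda$ and $g=1/(8H^2)$. It gives $m\le16\Lambda H^2k$, a contradiction.

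Hence $e(v)\le4\tau\le\max\{\eta,8\beta\}$. The policy bound follows from (1). ∎

The procedure does not know $k$ or $E_k$. Nor does it need $\kappa$, since the cumulative rule is unchanged by scaling the scores.

Because $\tau$ cancels, the number of selections is independent of the tolerance and of the optimal weights. If $V^*$ lies in the space of $k$ candidates, the proof shows that at most $16\Lambda H^2k$ are ever selected, however small $\eta$ is. If instead $E_k=O(k^{-a})$, then for fixed $H$ and $\Lambda$ the Bellman error falls as $O(m^{-a})$ until it reaches $\eta$. Thus the procedure inherits every algebraic rate at which $V^*$ itself can be approximated in the scheme.

### 3.4 Sampling XOR functions

The overlap of an XOR dictionary equals its size, so Theorem 2 is not useful there. A basis size linear in $k$ is still possible if the cumulative scores drive a sampling distribution. The argument uses exponential weights (Freund & Schapire 1997) and resampling in the manner of Clarkson (1995).

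**Theorem 3** Let the dictionary be any set of $D$ nonconstant XOR functions, and let $I=\lceil\log_2(1/\eta)\rceil$. Given $1\le k\le D$ and $0<\delta<1$, a randomized procedure returns, with probability at least $1-\delta$, a feasible $v$ with $e(v)\le\max\{\eta,16HE_k\}$. It makes $O(nkH^4I)$ tests, each on a basis of size $O(kH^4(n+\log(HI/\delta)))$. It scans the dictionary between tests.

*Proof.* Put

$$\theta=\frac1{8H^2\sqrt{2k}},\qquad T=\Big\lfloor\frac{32\ln(2D)}{\theta^2}\Big\rfloor+1,\qquad M=\Big\lceil\frac{128}{\theta^2}\ln\frac{2^{n+1}TI}{\delta}\Big\rceil .$$

Maintain $v$ and $\tau$ as before, stopping when $4\tau\le\eta$. At each new value of $\tau$, let $K$ index the $k$ dictionary functions whose weights in $v$ are largest in magnitude. Set $z_f=0$ for each of the $2D$ signed functions $f=\pm b_j$. Then repeat the following up to $T$ times.

1. Draw $M$ signed functions independently, with probabilities proportional to $\exp(\zeta z_f)$, where $\zeta=\theta/16$.
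2. Test the span of these functions, those in $K$, and the constants.
3. On success, update $v$ and move to $\tau/2$. On failure, add $\langle\mu-\nu,f\rangle$ to every $z_f$.

Stop if all $T$ tests fail. The stated sizes follow from the parameters.

By Hoeffding's inequality, with probability at least $1-\delta$, every sample average is within $\theta/8$ of the mean function of its sampling distribution at all $2^n$ states. Assume this event. With $u$, $S^\circ$ and $\beta$ as in Theorem 2, it suffices to exclude $T$ failures at a level with $\tau>2\beta$.

Let $w^\circ$ and $w$ be the weights of $u$ and $v$. By the choice of $K$, the Cauchy–Schwarz inequality, Parseval's identity and (6),

$$\sum_{j\in S^\circ\setminus K}|w_j^\circ|\le\sum_{j\in S^\circ\setminus K}|w_j^\circ-w_j|+\sum_{j\in K\setminus S^\circ}|w_j|\le\sqrt{2k}\,\|u-v\|\le4H\tau\sqrt{2k}.$$

Every pair is balanced on $K$ and the constants. Summing the second inequality of (6) over $T$ failures therefore gives $\sum_{j\in S^\circ\setminus K}w^\circ_jz_{b_j}>T\tau/(2H)$. Hence some $z_f$ exceeds $T\theta$.

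On the other hand, each pair is balanced on its sample. So the mean of $\langle\mu-\nu,f\rangle$ under the sampling distribution is at most $\theta/4$. Each of these increments has magnitude at most 2, and $e^x\le1+x+x^2$ for $|x|\le1$. A failure thus multiplies $\sum_f\exp(\zeta z_f)$ by at most

$$1+\zeta\theta/4+4\zeta^2\le\exp(\zeta\theta/2).$$

It follows that $\zeta T\theta\le\ln(2D)+\zeta T\theta/2$, contrary to the choice of $T$. ∎

A table on $d$ variables is a combination of $2^d$ XOR functions. Theorem 3 therefore also competes with the best $k$ such tables, after replacing $k$ by $2^dk$.

### 3.5 Solving chains in polynomial time

We now give a factored setting in which the searches are tractable, although the dictionary is exponential and its domains are unbounded.

A *rule* is the indicator that $s$ agrees with a given word on a given interval of variables. The *interval basis* consists of the functions $(-1)^{s_i}$ and

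$$(-1)^{s_i+s_j}\,\mathbf 1[(s_{i+1},\dots,s_{j-1})=x],\qquad i<j,\quad x\in\{0,1\}^{j-i-1}.$$

For fixed $i$ and $j$, these functions have disjoint supports and span the XOR functions with first variable $i$ and last variable $j$. With the constant, they therefore form an orthogonal basis of all functions on the cube. This dictionary is 1-stable, and its overlap is only $n(n+1)/2$. A rule has at most that many nonconstant terms, one for each subinterval of its domain.

Call an MDP a *single-event chain* if at most one variable changes per step, and the following are given as explicit linear combinations of rules: each reward $R(\cdot,a)$, and each probability $p_{a,i}(s)$ that action $a$ flips $s_i$. The intervals used for $p_{a,i}$ must contain $i$. One example is a line of machines that fail or recover one at a time, at rates depending on their neighbors.

**Theorem 4** Fix the number of actions. On single-event chains, capped greedy selection with the interval basis runs in time polynomial in the input size, $m$ and $\log(1/\eta)$. Consequently, if $V^*$ is within $\varepsilon$ in max norm of a combination of $k$ unknown rules of any lengths, then a policy with loss at most $\max\{H\eta,16H^2\varepsilon\}$ can be found in time polynomial in the input size, $k$, $H$ and $\log(1/\eta)$.

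*Proof.* Let $s^{(i)}$ denote $s$ with bit $i$ flipped. A rule $b$ on an interval $J$ has one-step expectation

$$b(s)+\sum_{i\in J}p_{a,i}(s)\big(b(s^{(i)})-b(s)\big).$$

A product of rules on intersecting intervals is a rule or zero, and each basis function combines at most four rules. Hence each $A_a=v-B^av$ is a combination of polynomially many rules.

Read $s$ from left to right, as in string matching (Aho & Corasick 1975). After $t$ bits, record which of these rules have begun, have not ended, and agree with $s$ so far. If this set is nonempty, it is determined by a member that begins earliest, because that member fixes all the relevant bits. So there are polynomially many possible records. The record and the next bit determine the next record and the rules just satisfied.

States thus correspond to paths of $n$ edges in a layered graph of polynomial size, and each $A_a$ is a sum of edge weights. The constraint search is a shortest-path computation.

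For the residual search, every $A_a$ is nonnegative. Reweight the edges by distances to the sink, so that all edge weights are nonnegative and path totals are preserved. Round these weights down to multiples of $\tau/(2n)$. Dynamic programming lists the reachable $\ell$-vectors of totals, each truncated at $2\tau$. There are at most $(4n+1)^\ell$ vectors per node.

If some path has all rounded totals above $3\tau/2$, return its state. Otherwise $\min_aA_a\le2\tau$ everywhere, since rounding loses less than $\tau/2$.

Finally, the pairs in Lemma 1 have polynomial support and bit length. Only polynomially many scores are nonzero, and they can be listed. The steps of the cumulative rule solve a triangular linear system in those scores, so they too have polynomial bit length. For the second claim, apply Theorem 2 with $k$ replaced by $kn(n+1)/2$. ∎

The restriction on actions cannot be dropped unless NP = RP. Given a 3CNF formula with at most one satisfying assignment, take $\gamma=0$ and one action per clause. Let its reward be 1 minus a third of the number of true literals in that clause. Then $V^*=1$ except at the satisfying assignment, where $V^*\le2/3$. So $V^*$ is a constant plus at most one rule. With $\eta=2^{-n-2}$, the constant weight of the output is below 1 exactly when the formula is satisfiable. Deciding this in polynomial time would imply NP = RP (Valiant & Vazirani 1986).

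## 4 Competing in $L_1$ error

For the original ALP objective, neither caps nor stability is needed. Start from the constants, solve ALP, apply the cumulative rule to the dual scores, and repeat. Stop early if all scores vanish. Write $\mathrm{err}(S)$ for the error of ALP on $F_S$, and $\|w\|_1=\sum_{j\ge1}|w_j|$.

**Theorem 5** For every MDP, every $\alpha$ and every dictionary of overlap $L$, the basis $S$ obtained after $m$ rounds satisfies

$$\mathrm{err}(S)\le\mathrm{err}(u)+\frac{2LH\|w\|_1}{m}$$

for every feasible $u=w_0+\sum_jw_jb_j$.

*Proof.* Suppose that $\Delta=\mathrm{err}(S)-\mathrm{err}(u)>0$. The ALP error never increases. So in every round, (3) and strong duality give

$$\sum_j|w_j|\,|\langle\mu-\nu,b_j\rangle|\ge\langle\mu-\nu,u\rangle\ge\Delta/H.$$

Functions already selected contribute zero, and the procedure does not stop early. Apply Lemma 2 with $y_j=|w_j|$, $A=2L$ and $g=\Delta/H$. ∎

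Neither the current dual score nor the full LP score has such a guarantee when all dictionary members are candidates. Warmuth, Glocer, and Rätsch (2007) found a similar failure for column generation in boosting.

**Theorem 6** For $n\ge3$ there are an MDP and a dictionary of overlap 2 on which the cumulative rule has error at most $8/m$ after $m$ rounds. Selection by the full LP score, or by the largest dual score at a basic optimal dual solution, still has error above $1/4$ after $2^{n-2}-1$ rounds.

*Proof.* Take $\gamma=0$, one action, reward $s_1$, and uniform $\alpha$ on $N=2^n$ states. The dictionary contains $b'=s_1s_2$, $b''=s_1(1-s_2)$, and the indicator of each state. Since $V^*=b'+b''$, Theorem 5 gives the first claim.

Suppose that $t\le N/4-1$ state indicators, and nothing else, have been selected. The ALP solution equals $V^*$ on those states and 1 elsewhere. Its error is at least $1/2-t/N>1/4$.

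It remains to show that both rules select another state indicator when $t\le N/4-2$. Adding $b'$ or $b''$ alone gains nothing, while adding an unselected state with $s_1=0$ gains $1/N$. This settles the full LP score.

A basic optimal dual solution puts mass $1/N$ on each selected state and all remaining mass on one other state. The indicator of that state scores $1-(t+1)/N>3/4$. The scores of $b'$ and $b''$ are at most $3/4$. ∎

More computation cannot substantially improve Theorem 5, even against a sparse competitor.

**Theorem 7** Fix a rational $\gamma$ and a constant $c<1+\gamma$. Unless P = NP, no polynomial-time algorithm, given an explicit MDP, $\alpha$, a dictionary and $m$, selects at most $m$ functions satisfying the bound of Theorem 5 with $c$ in place of 2. This holds even if the bound is required only for competitors with at most $m$ terms.

*Proof.* For every $f\ge3$ and $\epsilon>0$, approximating minimum vertex cover in $f$-uniform hypergraphs within $f-1-\epsilon$ is NP-hard (Dinur et al. 2005). Choose $f\ge4$ with $cf/(1+\gamma)<f-2$.

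Given such a hypergraph, build an MDP with one action. An absorbing state $o$ has reward 0 and carries all of $\alpha$. Each edge $E$ has a state $x_E$ with reward 1, which leads to a state $y_E$ with reward $-f$, which leads to $o$. Rescaling these rewards into $[0,1]$ multiplies both sides of the bound by the same factor, so we leave them as they are.

For each vertex $i$, let $b_i$ equal 1 at $x_E$ and $-1$ at $y_E$ whenever $i\in E$, and let it vanish elsewhere. The overlap is $f$.

Let $C$ be a minimum cover. Then $u=(1+\gamma)^{-1}\sum_{i\in C}b_i$ is feasible and has error zero. If a set $S$ misses an edge $E$, the constraint at $x_E$ reads $w_0\ge1+\gamma w_0$. Hence $\mathrm{err}(S)\ge H$.

For $m=(f-2)|C|$, the assumed bound is below $H$, so the algorithm must return a cover. Trying all budgets up to $f$ times the number of vertices gives an $(f-2)$-approximation. ∎

## 5 Observations

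The question of how many basis functions are needed has different answers for different procedures. Plain ALP on complete XOR levels can remain far behind API through exponentially many functions. With caps and cumulative scores, a number linear in the size of the best basis comes within a factor $16H$ of that basis's least Bellman error, for the candidate families above.

This falls short of exact parity with API. We have not shown that the factor $H$ in the error, or the powers of $H$ in the basis sizes of Theorems 2 and 3, are necessary. Outside the setting of Theorem 4, our upper bounds count basis functions and searches, and the searches themselves may be expensive.
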